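# Random Compression Acts on Every Response as Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much predictive accuracy is lost when a high dimensional predictor is replaced by $m$ Gaussian random projections recorded with fixed precision. For any distribution on the unit sphere, in any dimension, the sphere can be split into a bounded number of cells within which compression acts like additive isotropic Gaussian noise at an explicit level. The two operations have the same Bayes risk, up to an arbitrarily small error and an arbitrarily small relative change in $m$. One partition serves every response and every bounded loss with a given number of actions. For predictors with concentration of measure, compression is at least as good as noise without any partition, and the information retained about a discrete response is determined up to a bounded number of nats. An example shows that the partition cannot be omitted in general. No regression model, sparsity, smoothness or independence is assumed.

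## 1 Introduction

When a response $y$ is recorded with a very long predictor vector $x\in\mathbb R^p$, storage and computation can be reduced by keeping only $\Phi x$, where $\Phi$ is a random $m\times p$ matrix. Guhaniyogi and Dunson (2013) built Bayesian compressed regression on this idea, and asked how much information the compression discards. They studied the question for generalized linear models with summable coefficients. It also has a model-free form: what is the smallest risk with which any method can predict $y$ from the compressed predictors?

For linear methods the effect of compression is well understood (Maillard and Munos, 2009; Thanei et al., 2017), and is closely related to ridge regularization (Dereziński et al., 2020; Jacot et al., 2020). Sao (2026) gives exact results on the recovery of distances for Gaussian data. For general predictors the best rule is nonlinear in $\Phi x$, and its risk is not determined by covariances.

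The closest results come from compressed sensing, where the target is $x$ itself. The decoupling principle of Guo and Verdú (2005) predicts that, for independent coordinates, each coordinate is effectively observed in Gaussian noise. The accompanying replica formula for the mutual information was proved by Reeves and Pfister (2019) and Barbier et al. (2019), and for priors generated by random networks by Chen and Xia (2023). Reeves (2017b) conjectured broader versions. Berthier et al. (2020) analyze message passing algorithms with non-separable denoisers, through test functions that are Lipschitz on the scale of the whole vector.

These results do not determine the risk for a general response. Replica formulas have an error of $o(m)$ nats, whereas a binary response carries at most $\log 2$. A response may also depend discontinuously on all coordinates at once.

We prove a decoupling principle for all such responses and for arbitrary predictor distributions, with constants that do not depend on $p$. The proof uses the adaptive interpolation of Barbier and Macris (2019) only to locate the noise level. We then exchange projections for noise along a characteristic of the associated Hamilton–Jacobi equation (cf. Mourrat, 2021), and show that the total error in the information about a response stays bounded. A refinement argument, in the style of Frieze and Kannan (1999) and Tao (2006), absorbs this bounded error into a finite partition.

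Section 2 introduces the two experiments and the noise level. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Proposed Approach

### 2.1 Compressed and noisy predictors

Let $x$ have an arbitrary law $\pi$ on the unit sphere of $\mathbb R^p$. If lengths vary, one can store the length separately and condition on it. The compressed predictor is
$$Z_m=(\Phi,\ \Phi x+\sigma\xi),$$
where $\Phi\in\mathbb R^{m\times p}$ and $\xi\in\mathbb R^m$ have independent $\mathcal N(0,1)$ entries. The fixed constant $\sigma>0$ represents recording error. Without it, a single projection would identify any discrete $x$.

We compare $Z_m$ with the noisy predictor
$$Y_s=sx+B_s,$$
where $B$ is a standard Brownian motion in $\mathbb R^p$. Observing $Y_s$ amounts to adding independent $\mathcal N(0,1/s)$ errors to the coordinates of $x$. The variables $\Phi$, $\xi$, $B$ and the pair $(x,y)$ are independent.

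### 2.2 Choosing the noise level

Let $i_x(s)$ be the Kullback–Leibler divergence of the law of $Y_s$ given $x$ from the marginal law of $Y_s$. Its mean $I(s)$ is the mutual information $I(x;Y_s)$. For $M>0$ define
$$s_x(M)=\operatorname*{arg\,min}_{s>0}\Big\{i_x(s)+\frac{\sigma^2s}{2}-\frac M2\log s\Big\},\qquad s(M)=\operatorname*{arg\,min}_{s>0}\Big\{I(s)+\frac{\sigma^2s}{2}-\frac M2\log s\Big\},\tag{1}$$
taking the smallest minimizer in case of ties. The second criterion is the usual replica potential. Its minimizer satisfies
$$s\,\big\{\sigma^2+E|x-E(x\mid Y_s)|^2\big\}=M.\tag{2}$$
Neither level involves $\Phi$ or the response.

## 3 Comparison of Predictive Risks

### 3.1 Notation and Framework

An *$N$-decision problem* consists of a response $y$, with any conditional law given $x$, and a loss $L(y,a)\in[0,1]$ for actions $a=1,\dots,N$ (cf. Torgersen, 1991). Put $\ell_a(x)=E\{L(y,a)\mid x\}$. The Bayes risk of an observation $\mathcal G$ is
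$$R(\mathcal G)=E\min_{a\le N}E\{\ell_a(x)\mid\mathcal G\}.$$
This covers classification. By discretizing the action, it also covers prediction of a bounded response under any Lipschitz loss.

We call $\pi$ *$\delta$-concentrated* if $E|F(x)-EF(x)|\le\delta$ for every 1-Lipschitz function $F$ that is invariant under the orthogonal maps preserving $\pi$. A 1-Lipschitz image of $\mathcal N(0,\mathrm{Id}_d/d)$ has $\delta\le d^{-1/2}$. The uniform law on an orbit of a compact group of orthogonal maps has $\delta=0$.

### 3.2 Main Results

**Theorem 3.1.** *Let $0<\epsilon\le1/2$ and $N\ge2$. There is $K=K(\epsilon,N,\sigma)$ with the following property. For every $m\ge K$, every $p$ and every $\pi$, the sphere has a measurable partition into at most $K$ cells such that, for every $N$-decision problem,*
$$R(U,Y_{s^+})-\epsilon\ \le\ R(U,Z_m)\ \le\ R(U,Y_{s^-})+\epsilon.\tag{3}$$
*Here $U$ is the cell containing $x$, $x_U$ is an arbitrary fixed point of that cell, and $s^\pm=s_{x_U}((1\pm\epsilon)m)$.*

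The partition is chosen before the response and the loss. It supplies a bounded number of bits, while the two experiments typically carry on the order of $m$ bits about $x$. The factors $1\pm\epsilon$ allow the statement to hold at phase transitions, where the minimizer in (1) jumps.

The next result needs no partition. In it and in the corollary, $s^\pm=s((1\pm\epsilon)m)$.

**Theorem 3.2.** *Let $0<\epsilon\le1/2$, and let $\pi$ be $\delta$-concentrated, with $\delta\ge m^{-1/2}$.*

*(i) If $\delta\le\delta_0(\epsilon,N,\sigma)$, then $R(Z_m)\le R(Y_{s^-})+\epsilon$ for every $N$-decision problem.*

*(ii) If $\delta\le\delta_0(\epsilon,\sigma)$, then every response with at most $\exp(\delta^{-1/7})$ values satisfies*
$$I(y;Y_{s^-})-K\ \le\ I(y;Z_m)\ \le\ I(y;Y_{s^+})+K,$$
*where $K$ depends only on $\epsilon$ and $\sigma$.*

Some restriction on the response is needed in (ii). For $y=x$, the difference $I(x;Z_m)-I(x;Y_{s(m)})$ is generally of order $m$, by (11) and (12) below.

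The partition also disappears from both sides of (3) when the regression function is drawn from a sufficiently diffuse prior. Write $\mathrm{mse}_f(\mathcal G)=E\operatorname{Var}\{f(x)\mid\mathcal G\}$.

**Corollary 3.3.** *For $0<\epsilon\le1/2$ there are $\delta_0$ and $K$, depending only on $\epsilon$ and $\sigma$, such that the following holds. Let $\pi$ be $\delta$-concentrated, with $m^{-1/2}\le\delta\le\delta_0$. Let $f,f'$ be independent draws from any prior on functions bounded by one, and put $\kappa^2=E\big[\operatorname{Cov}\{f(x),f'(x)\mid Y_{s^+},f,f'\}^2\big]$. Then*
$$E_f\,\mathrm{mse}_f(Y_{s^+})-\epsilon-K\kappa\ \le\ E_f\,\mathrm{mse}_f(Z_m)\ \le\ E_f\,\mathrm{mse}_f(Y_{s^-})+\epsilon.$$

## 4 Examples

*Binary predictors.* Let the coordinates $x_j=\pm p^{-1/2}$ be independent, with arbitrary probabilities. Concentration in Hamming distance gives $\delta=O(p^{-1/4})$. Let $f=\sum_Sf_S$ be the Hoeffding decomposition of a bounded regression function, and let $\rho_j(s)$ be the fraction of the variance of $x_j$ explained by $Y_s$. The posterior given $Y_s$ is a product measure, so
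$$\operatorname{Var}E(f\mid Y_s)=\sum_{S\ne\emptyset}E(f_S^2)\prod_{j\in S}\rho_j(s).$$
As $m,p\to\infty$, compression asymptotically explains at least this much variance at $s=s^-$, uniformly over $|f|\le1$. If $f$ depends on a uniformly random set of $o(\sqrt p)$ coordinates, then $\kappa\to0$, and Corollary 3.3 gives the matching bound at $s^+$.

*The partition is needed.* Let $y=\pm1$ be a fair sign, $\alpha=\tfrac12+y/\sqrt m$, and $x=(\alpha,\sqrt{1-\alpha^2}\,w)$, with $w$ uniform on the unit sphere of $\mathbb R^{p-1}$. This law is $O(m^{-1/2})$-concentrated.

First let $p\to\infty$. In total variation, the last $p-1$ coordinates of $Y_s$ become pure noise, and the $j$th projection becomes $\alpha\Phi_{j1}+\mathcal N(0,1-\alpha^2+\sigma^2)$. Both facts follow from chi-squared computations; for the second, take the $m$th power of (9). Hence $I(s)=3s/8+O(1)$ for $s=O(m)$, and $s(M)\sim M/V_0$ with $V_0=3/4+\sigma^2$.

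Now let $m\to\infty$. The misclassification rate from $Y_{s^+}$ tends to the normal tail probability at $\{(1+\epsilon)/V_0\}^{1/2}$. Each projection has Fisher information $1/V_0+1/(2V_0^2)$ about $\alpha$, because its residual variance also depends on $\alpha$. By local asymptotic normality, the rate from $Z_m$ tends to the tail probability at $\{1/V_0+1/(2V_0^2)\}^{1/2}$. For small $\epsilon$, the first inequality in (3) therefore fails without $U$.

## 5 Discussion

The results reduce the predictive cost of random compression to that of Gaussian measurement error in the predictors. They concern Bayes risks, so they describe what can be achieved with unlimited training data and computation. They give no efficient prediction rule. The constant $K$ is very large, and the partition is not explicit. The proofs use $\sigma>0$ and Gaussian $\Phi$; exact projections and the three-point entries of Guhaniyogi and Dunson (2013) are not covered.

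## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. "Optimal errors and phase transitions in high-dimensional generalized linear models." *PNAS*, 2019.

Barbier, J., and Macris, N. "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference." *Probability Theory and Related Fields*, 2019.

Berthier, R., Montanari, A., and Nguyen, P.-M. "State evolution for approximate message passing with non-separable functions." *Information and Inference*, 2020.

Chen, H.-B., and Xia, J. "Free energy of multi-layer generalized linear models." *Communications in Mathematical Physics*, 2023.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M.W. "Precise expressions for random projections: low-rank approximation and randomized Newton." *NeurIPS*, 2020.

Eldan, R. "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation." *Probability Theory and Related Fields*, 2020.

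Frieze, A., and Kannan, R. "Quick approximation to matrices and applications." *Combinatorica*, 1999.

Guhaniyogi, R., and Dunson, D.B. "Bayesian compressed regression." arXiv:1303.0642, 2013.

Guo, D., Shamai, S., and Verdú, S. "Mutual information and minimum mean-square error in Gaussian channels." *IEEE Trans. Info. Theory*, 2005.

Guo, D., and Verdú, S. "Randomly spread CDMA: asymptotics via statistical physics." *IEEE Trans. Info. Theory*, 2005.

Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., and Gabriel, F. "Implicit regularization of random feature models." arXiv:2002.08404, 2020.

Maillard, O., and Munos, R. "Compressed least-squares regression." *NeurIPS*, 2009.

Mourrat, J.-C. "Hamilton–Jacobi equations for mean-field disordered systems." *Annales Henri Lebesgue*, 2021.

Reeves, G. "Conditional central limit theorems for Gaussian projections." *ISIT*, arXiv:1612.09252, 2017a.

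Reeves, G. "Additivity of information in multilayer networks via additive Gaussian noise transforms." arXiv:1710.04580, 2017b.

Reeves, G., and Pfister, H.D. "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact." *IEEE Trans. Info. Theory*, 2019.

Sao, P. "Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models." arXiv:2609.02155, 2026.

Tao, T. "Szemerédi's regularity lemma revisited." *Contributions to Discrete Mathematics*, 2006.

Thanei, G.-A., Heinze, C., and Meinshausen, N. "Random projections for large-scale regression." arXiv:1701.05325, 2017.

Torgersen, E. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

## 6 Appendix

Constants $C$ depend only on $\sigma$ unless stated otherwise. Let $Z_k$ use the first $k$ rows of one infinite Gaussian array, and let $\mathcal F_{k,s}$ be generated by $Z_k$ and $(Y_t)_{t\le s}$. The pair $(Z_k,Y_s)$ is sufficient for $x$ in this experiment. Write $\mu$, $\hat x$ and $\Sigma$ for the posterior law, mean and covariance of $x$ given $\mathcal F_{k,s}$, showing indices only when needed. Put
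$$v=\operatorname{tr}\Sigma=1-|\hat x|^2,\quad V=v+\sigma^2,\quad \bar v=Ev,\quad u=x-\hat x,\quad b=\langle\hat x,u\rangle,$$
so that $|u|^2=v-2b$. Let
$$\iota=\log\frac{d\mu}{d\pi}(x),\qquad i_x(k,s)=E(\iota\mid x),\qquad I(k,s)=E\iota.$$
For any function $J$ write $\Delta J(k,s)=J(k+1,s)-J(k,s)$.

For fixed $k$, the innovation $dW=dB+u\,ds$ is an $\mathcal F_{k,s}$-Brownian motion. The standard filtering equations (see Eldan, 2020) are
$$d\mu(f)=\operatorname{Cov}_\mu(f,x)\,dW,\qquad d\iota=\langle u,dB\rangle+\tfrac12|u|^2ds.\tag{4}$$
They give the identity of Guo et al. (2005) and a formula for the decrease of $\bar v$:
$$\partial_sI=\bar v/2,\qquad \bar v(k,s)-\bar v(k,t)=E|\hat x_t-\hat x_s|^2=\int_s^tE\|\Sigma\|_F^2\quad(s\le t).\tag{5}$$
In particular, $I(k,\cdot)$ is concave and $\tfrac12$-Lipschitz.

If $a$ is $\mathcal F_{k,s-h}$-measurable, then
$$E\langle a,u_s\rangle^2\le E|a|^2/h,\qquad E\langle a,u_s\rangle^4\le48\,E|a|^4/h^2.\tag{6}$$
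Indeed, $D=(B_s-B_{s-h})/h$ is independent of $a$, and $x+D$ is observed, so $u_s=E(D\mid\mathcal F_{k,s})-D$.

A *label* is a response $y$ with values in a finite set $\mathcal Y$. A superscript $y$ indicates additional conditioning on $y$. Put $\zeta=\hat x^y-\hat x$ and $\Xi=\int_0^\infty|\zeta|^2ds$. Then $I(y;\mathcal F_{k,s})=I-I^y$ has $s$-derivative $E|\zeta|^2/2$, and
$$E\Xi\le2\log|\mathcal Y|,\qquad \|\Xi\|_2\le C(1+\log|\mathcal Y|).\tag{7}$$
For the second bound, let $p_s$ be the posterior probability of the realized label. By (4), $d\log p_s=\langle\zeta,dW^y\rangle+\frac12|\zeta|^2ds$. Thus $\Xi/2\le\log(1/p_0)+|\int\langle\zeta,dW^y\rangle|$. Now use $E(1/p_0)\le|\mathcal Y|$ and the Itô isometry.

The first proposition bounds the non-Gaussianity of a new projection. The two-replica calculation follows the idea of Reeves (2017a). What matters here is that the integrated error is bounded.

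**Proposition 6.1.** *For every $\pi$ and $k$,*
$$\Delta I=\tfrac12E\log(V/\sigma^2)-\Gamma,\qquad \Gamma\ge0,\qquad\int_0^\infty(\Gamma+Eb^4)\,ds\le C.\tag{8}$$

**Proof.** Set $\hat x_t=0$ for $t<0$, and write
$$\hat x_s=(\hat x_s-\hat x_{s-1})+\sum_{j\ge0}a_j,\qquad a_j=\hat x_{s-2^j}-\hat x_{s-2^{j+1}}.$$
Orthogonality of increments gives $\int E|\hat x_t-\hat x_{t-h}|^2dt\le h$. Since $|a_j|\le2$, (6) yields $\int E\langle a_j,u_s\rangle^4ds\le192\cdot2^{-j}$. The corresponding integral for $\hat x_s-\hat x_{s-1}$ is at most $64$. Minkowski's inequality now gives $\int Eb^4ds\le C$.

Condition on $\mathcal F_{k,s}$, and let $(\phi,z)$ be the next row and projection. Let $P_x$ be its law given $x$, and $P_\mu$ the mixture over $\mu$. Let $Q$ be the law under which $\phi$ is standard normal and $z\mid\phi\sim\mathcal N(\langle\phi,\hat x\rangle,V)$. Then $\int\mathrm{KL}(P_x\|Q)\,d\mu=\frac12\log(V/\sigma^2)$, so the identity in (8) holds with $\Gamma=E\,\mathrm{KL}(P_\mu\|Q)$.

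Put $\tau=(|u|^2-v)/V=-2b/V$. For two points $x,x'$, put $q=\langle u,u'\rangle/V$. Integrate the product of their two densities over $\phi$, and set $t=(z-\langle\phi,\hat x\rangle)/\sqrt V$. The result is the centered bivariate normal density at $(t,t)$, with variances $1+\tau$, $1+\tau'$ and covariance $q$. Dividing by the standard normal density and integrating over $t$ gives
$$\int\frac{dP_x\,dP_{x'}}{dQ}=\{(1-q)^2-\tau\tau'\}^{-1/2}\tag{9}$$
whenever the expression in braces is positive.

Let $c_0=\sigma^2/\{3(1+\sigma^2)\}$. If $|\tau|,|\tau'|\le c_0$, then $|q|\le1-2c_0$. Taylor's theorem then bounds (9) by $1+q+\tau\tau'/2+C(q^2+\tau^2\tau'^2)$.

Let $\alpha=\mu(|\tau|>c_0)\le C\mu(b^4)$. If $\alpha\le1/2$, let $\nu\le2\mu$ be $\mu$ conditioned on $|\tau|\le c_0$. Since $\mu(u)=0$ and $\mu(\tau)=0$, we have $|\nu(u)|+|\nu(\tau)|\le C\alpha$. Therefore
$$\mathrm{KL}(P_\nu\|Q)\le\chi^2(P_\nu\|Q)\le C\{\alpha^2+\|\Sigma\|_F^2+\mu(b^4)\}.$$
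Also $\mathrm{KL}(P_x\|Q)\le C$ for every $x$. By convexity, for every value of $\alpha$,
$$\mathrm{KL}(P_\mu\|Q)\le C\{\|\Sigma\|_F^2+\mu(b^4)\}.$$
Take expectations, integrate over $s$, and use (5). ∎

Put $T=1+3/\sigma^2$. The *rectangle* is the set $0\le k\le2m$, $0\le s\le(T+1)m$.

**Proposition 6.2.** *On the rectangle:*

*(a) $0\le\partial_si_x\le2$ and $0\le\Delta i_x\le2/\sigma^2$.*

*(b) $\operatorname{Var}(\iota\mid x)\le Cm$, and $x\mapsto i_x(k,s)$ is $Cm$-Lipschitz.*

*(c) If $i_x^A$ is computed under $\pi_A=\pi(\cdot\mid A)$, then $\int|i^A_x-i_x|\,d\pi_A\le2\log\{1/\pi(A)\}$.*

**Proof.** (a) The first claim follows from (4). For the second, use the chain rule, convexity of divergence, and $\mathrm{KL}(P_x\|P_{x'})=|x-x'|^2/(2\sigma^2)$.

(b) With $e(x')=\Phi(x-x')+\sigma\xi$,
$$\iota+\frac{|\xi|^2}{2}=-\log\int\exp\Big\{-\frac{|e(x')|^2}{2\sigma^2}-\frac s2|x-x'|^2-\langle B_s,x-x'\rangle\Big\}\pi(dx').$$
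This formula makes sense for all $|x|\le1$. The posterior $\mu$ is the posterior given $Y_s$, reweighted by a decreasing function of $|e|^2$. Reweighting cannot increase the mean of $|e|^2$, so $E\{\mu(|e|^2)\mid x\}\le k(4+\sigma^2)$.

The squared gradient of the right side in $(\Phi,\xi,B_s/\sqrt s)$ is at most $C\mu(|e|^2)+4s$. The Gaussian Poincaré inequality gives the variance bound. The derivative of $i_x$ in a unit direction $a$ is the expectation of $\sigma^{-2}\langle\Phi a,\mu(e)\rangle+s\langle a,u\rangle$, which is at most $Cm$ in absolute value.

(c) For $x\in A$ we have $\iota-\iota^A=\log\{\mu(A)/\pi(A)\}$. Also $E\{1/\mu(A)\mid x\in A\}\le1/\pi(A)$. Apply Jensen's inequality. ∎

Call $\pi$ *$\delta$-regular* if $m^{-1/2}\le\delta\le1$ and $E|i_x(k,s)-I(k,s)|\le\delta m$ on the rectangle. Define the convex function $g(r)=\frac12\{\sigma^2r-1-\log(\sigma^2r)\}$. It satisfies
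$$\tfrac12\log(1+v/\sigma^2)=\min_{r>0}\{g(r)+rv/2\},$$
with the minimum at $r=1/(\sigma^2+v)$. The function $\Psi_M(r)=I(0,Mr)+Mg(r)$ is, up to a constant, the second criterion in (1) at $s=Mr$. Call $r$ *$(M,\delta)$-optimal* if $1/(1+\sigma^2)\le r\le1/\sigma^2$ and $\Psi_M(r)\le\min\Psi_M+\delta m$.

The next proposition controls the posterior near the line joining $(M,0)$ to $(0,Mr)$. Its bound is linear in the distance from that line.

**Proposition 6.3.** *Let $\pi$ be $\delta$-regular, let $M\le2m$ be an integer, and let $r$ be $(M,\delta)$-optimal. Put $s_k=(M-k)r$. Suppose that*
$$0<\theta\le1,\qquad k\le M-\theta m,\qquad \delta^{1/12}\le\lambda\le\frac{\theta}{20(1+\sigma^2)},$$
*and let $y$ be a label with $\log|\mathcal Y|\le\delta^{-1/6}$. Then there is a time $s_-\in[0,s_k-4\lambda m]$ such that, with $a=\hat x_{k,s_-}$ and with probability at least $1-C\delta^{1/3}/\lambda^2$,*
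$$\sup_{|s-s_k|\le3\lambda m}\Big\{|V^{-1}-r|+\|\Sigma\|_{op}+|\hat x-a|^2+|\hat x^y-a|^2\Big\}\le C\lambda/\theta.$$

**Proof.** *Step 1: concentration of $v$.* Let $h=\delta^{2/3}m$. Regularity and Proposition 6.2(b) give $E|\iota-I|\le C\delta m$ on the rectangle. Integrate the second equation of (4) over $[s,s+h]$, and use $\big||u_t|^2-|u_s|^2\big|\le4|\hat x_t-\hat x_s|$. For every $j\le2m$ and $s\le Tm$ this gives
$$E\Big|v_{j,s}-\frac{2\{I(j,s+h)-I(j,s)\}}h\Big|\le C\Big[\frac{\delta m}h+h^{-1/2}+\{\bar v(j,s)-\bar v(j,s+h)\}^{1/2}+E|b|\Big].$$
The integral over $s$ of $\bar v(j,s)-\bar v(j,s+h)$ is at most $h$. Hölder's inequality, (5), (7) and (8) therefore give
$$\int_0^{Tm}E\big(|v-\bar v|+|b|+\|\Sigma\|_F+|\zeta|\big)\,ds\le Cm\delta^{1/3}\qquad(j\le2m).\tag{10}$$

*Step 2: an upper bound on $I$.* For $0<\rho\le2/\sigma^2$, (8) and concavity give
$$I(j+1,t)\le I(j,t+\rho)+g(\rho)+\tfrac\rho2\{\bar v(j,t)-\bar v(j,t+\rho)\}.$$
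Iterate this along a line, and average over a shift of the line that is uniform on $[0,\sqrt m]$. The last term has mean at most $C/\sqrt m$ at each step. Hence, for $j\le j'\le2m$,
$$I(j',s)\le I(j,s+(j'-j)\rho)+(j'-j)g(\rho)+C\sqrt m.\tag{11}$$

*Step 3: a lower bound on $I$.* We use adaptive interpolation. Let $t_M$ be uniform on $[0,\delta^{1/6}m]$, and put
$$t_j=t_{j+1}+\rho_j,\qquad \rho_j=1/\{\sigma^2+\bar v(j,t_{j+1})\}.$$
Each map $t_{j+1}\mapsto t_j$ is increasing and does not contract distances. So $t_j$ has density at most $(\delta^{1/6}m)^{-1}$, and it lies in $[0,Tm]$. By (8) and concavity,
$$I(j+1,t_{j+1})-I(j,t_j)\ge g(\rho_j)-(\Gamma+CE|v-\bar v|)(j,t_{j+1}).$$
Sum over $j$ and use convexity of $g$. Averaging over $t_M$, with (8) and (10), gives
$$I(M,0)\ge\min\Psi_M-Cm\delta^{1/6}.\tag{12}$$

*Step 4: the mean of $v$ near the line.* Put $v^*=1/r-\sigma^2=-2g'(r)$. For $|t|\le10\lambda m\le s_k/2$, (11) and (12) give
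$$I(k,s_k+t)\ge\Psi_M(r)-(M-k)\,g\Big(r+\frac t{M-k}\Big)-Cm\delta^{1/6},$$
$$I(k,s_k)\le\Psi_M(r)-(M-k)g(r)+C\sqrt m.$$
Thus the concave function $F(t)=I(k,s_k+t)-I(k,s_k)-v^*t/2$ is at least $-C\lambda^2m/\theta$ on this interval. Since $F(0)=0$, concavity also gives $F(t)\le-F(-t)$. So $|F|\le C\lambda^2m/\theta$, and comparison of slopes yields
$$|\bar v(k,s)-v^*|\le C\lambda/\theta\qquad(|s-s_k|\le5\lambda m).\tag{13}$$

*Step 5: uniformity in $s$.* Choose $s_-\in[s_k-5\lambda m,s_k-4\lambda m]$ and $s_+\in[s_k+3\lambda m,s_k+4\lambda m]$ at which the integrand in (10) is at most $C\delta^{1/3}/\lambda$. Write $\bar v_\pm=\bar v(k,s_\pm)$, and define
$$X_1=v_{s_+},\quad X_2=|x-a|^2,\quad X_3=\|\Sigma_{s_+}\|_F+|\hat x_{s_+}-a|^2,\quad X_4=|\hat x^y_{s_+}-a|^2.$$
We have $X_2=v_{s_-}-2b_{s_-}$ and $|\hat x_{s_+}-a|^2=E(X_2\mid\mathcal F_{s_+})-X_1$. Hence these four variables are within $C\delta^{1/3}/\lambda$, in $L^1$, of the constants $\bar v_+$, $\bar v_-$, $\bar v_--\bar v_+$ and $\bar v_--\bar v_+$ respectively. For $s_-\le s\le s_+$,
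$$E(X_1\mid\mathcal F_s)\le v_s\le E(X_2\mid\mathcal F_s),$$
$$\max\{\|\Sigma_s\|_{op},|\hat x_s-a|^2\}\le E(X_3\mid\mathcal F_s),\qquad|\hat x_s^y-a|^2\le E(X_4\mid\mathcal F_s,y).$$
By Doob's maximal inequality, all four martingales stay within $\lambda$ of their constants, except with probability $C\delta^{1/3}/\lambda^2$. Combine this with (13). ∎

We can now exchange projections for noise.

**Proposition 6.4.** *Fix $0<\gamma\le1/2$. Let $\pi$ be $\delta$-regular, let $M,m'\in[m/2,2m]$ be integers, and let $r$ be $(M,\delta)$-optimal. There is $K_1=K_1(\gamma,\sigma)$ such that, for $\delta\le\delta_0(\gamma,\sigma)$ and every label with $\log|\mathcal Y|\le\delta^{-1/6}$:*

*(a) if $m'\le M-\gamma m$, then $I(y;Z_{m'})\le I(y;Y_{Mr})+K_1$;*

*(b) if $m'\ge M+\gamma m$, then $I(y;Z_{m'})\ge I(y;Y_{Mr})-K_1$.*

*Further, let $\psi$ be continuous and convex on a compact convex subset $\mathcal D$ of a Euclidean space.*

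*(c) If $m'\ge M+\gamma m$ and $\delta\le\delta_0(\gamma,\sigma,\psi,\epsilon)$, then every measurable $f$ with values in $\mathcal D$ satisfies*
$$E\psi\{E(f(x)\mid Z_{m'})\}\ge E\psi\{E(f(x)\mid Y_{Mr})\}-\epsilon.$$

**Proof.** *The paths.* Suppose $J(k,s)$ is nondecreasing in both arguments, absolutely continuous in $s$, and has oscillation at most $\Omega$. Extend it by $J(k,s)=J(k,0)$ for $s<0$. Let $\tilde J=J*\omega$ be its convolution in $s$ with $\omega(t)=h^{-1}(1-|t|/h)_+$. Then $|\partial_s^2\tilde J|\le\Omega/h^2$. So for $t_k=t_{k+1}+r_k$ with $r_k$ bounded,
$$\tilde J(k+1,t_{k+1})-\tilde J(k,t_k)=\{(\Delta J-r_k\partial_sJ)(k,\cdot)*\omega\}(t_{k+1})+O(\Omega/h^2).\tag{14}$$

Given constants $\theta$ and $L$, specified below, define
$$h=\eta m,\qquad\lambda_k=\eta(1+L/m)^k,\qquad t_k^\pm=s_k\pm m\lambda_k.$$
The path $t^\pm$ has steps $r_k=r\mp L\lambda_k$ and ends at $t_0^\pm=Mr\pm h$. Since $\eta\le\lambda_k\le\eta e^{2L}$, we can choose $\eta$ so that $L\lambda_k\le1/(1+\sigma^2)$ and $\lambda_k$ meets the upper restriction in Proposition 6.3.

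We then take $\delta$ small, which makes $m\ge\delta^{-2}$ large. The convolution in (14) now involves only $|s-s_k|\le3\lambda_km$. For $k\le M-\theta m$, let $\mathcal B_k$ be the exceptional event of Proposition 6.3 with $\lambda=\lambda_k$. Then $P(\mathcal B_k)\le C'\delta^{1/3}$. Here and below, $C'$ may depend on $\theta,L,\eta$, but not on $\delta,m,p,\pi$ or the response.

*Part (a).* Take $J=I(y;\mathcal F_{k,s})$ and $\theta=\gamma$. Apply Proposition 6.1 to $\pi$ and to its conditional laws given $y$. This gives
$$\Delta J=\tfrac12E\log(V/V^y)-\Gamma+\Gamma^y,\qquad\partial_sJ=\tfrac12E|\zeta|^2,\qquad\int(\Gamma+\Gamma^y)\,ds\le C.\tag{15}$$
By Taylor's theorem,
$$\frac{V-V^y}{V}\le\log\frac V{V^y}\le\frac{V-V^y}{V}+\frac{(V-V^y)^2}{2\sigma^4}.\tag{16}$$
Moreover $E\{(V-V^y)/V\}=E(|\zeta|^2/V)$. With $a$ from Proposition 6.3,
$$V-V^y=2\langle a,\zeta\rangle+\langle\hat x+\hat x^y-2a,\zeta\rangle.$$
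Jensen's inequality and (6) give $E\langle a,\zeta\rangle^2\le E\langle a,u\rangle^2\le1/h$ throughout the window. Hence
$$\Delta J\le\tfrac12E\Big[\big\{V^{-1}+C|\hat x-a|^2+C|\hat x^y-a|^2\big\}|\zeta|^2\Big]+C/h+\Gamma^y.$$

The expression in braces is always at most $C$. Outside $\mathcal B_k$ it is at most $r+L\lambda_k$, provided $L$ is a large multiple of $1/\theta$. Along $t^-$, the convolution in (14) is therefore at most
$$Ch^{-1}\{1+E(\Xi1_{\mathcal B_k})\}\le C'/m,$$
by Cauchy–Schwarz, (7) and $\log|\mathcal Y|\le\delta^{-1/6}$. The remainder in (14) is also at most $C'/m$. Summing over $k<m'$ gives
$$J(m',0)\le\tilde J(m',t^-_{m'})\le\tilde J(0,Mr-h)+C'\le J(0,Mr)+C'.$$

*Part (b).* By (15) and (16),
$$\Delta J\ge\tfrac12E(|\zeta|^2/V)-\Gamma\ge r_*\partial_sJ-\Gamma,\qquad r_*=1/(1+\sigma^2).\tag{17}$$
For $s<0$ we have $\Delta J\ge0=\partial_sJ$. Start at $t_{m'}=-h$, where $\tilde J=J(m',0)$, and take steps $r_*$ until $k_1=\lfloor M-\theta m\rfloor$. The point reached is at least $r_*\gamma m-h$. This exceeds $t^+_{k_1}$ if $\theta$ is a sufficiently small multiple of $r_*\gamma$. By (14), (17) and monotonicity,
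$$J(m',0)\ge\tilde J(k_1,t^+_{k_1})-C'.$$

Continue along $t^+$. For $L$ a large multiple of $1/\theta$, we have $V^{-1}\ge r-L\lambda_k$ outside $\mathcal B_k$. By the first inequality in (17), each step in (14) is at least $-C'/m$, as in part (a). Finally, $\tilde J(0,Mr+h)\ge J(0,Mr)$.

*Part (c).* Approximate $\psi$ uniformly on $\mathcal D$ by a maximum of finitely many affine functions. Smooth the maximum by log-sum-exp and add a small quadratic. We may thus assume that $\psi$ is strongly convex on the whole space, with bounded derivatives of orders two to four. Its Legendre transform $\psi^*$ then has bounded derivatives of these orders too. Constants may now depend on $\psi$.

Take $J=E\psi(\hat f)$, where $\hat f=\mu(f)$. Put
$$c=\operatorname{Cov}_\mu(f,x),\qquad H=\nabla^2\psi(\hat f),\qquad G=\tfrac12\operatorname{tr}(Hcc^\top).$$
By (4), $\partial_sJ=EG$. Also $G$ is comparable to $\|c\|_F^2$, and $\|c\|_F^2\le C\|\Sigma\|_{op}$.

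Condition on $\mathcal F_{k,s}$. Let $(\phi,z)$ be the next observation and $\hat f'$ the updated mean. Put
$$w=z-\langle\phi,\hat x\rangle,\qquad\beta=Hc\phi\,w/V.$$
Fenchel's inequality at $\nabla\psi(\hat f)+\beta$, followed by Taylor expansion of $\psi^*$, gives
$$E\psi(\hat f')-\psi(\hat f)\ge E\langle\beta,f-\hat f\rangle-\tfrac12E\beta^\top H^{-1}\beta-C\big(\|E\beta^{\otimes3}\|+E|\beta|^4\big).$$
Since $E(\phi w\mid x)=u$, the first term equals $2G/V$. Since $E(\phi\phi^\top w^2)=V\,\mathrm{Id}+2\Sigma$, the quadratic term is at most $G/V+C\|\Sigma\|_{op}G$.

Given $x$, the pair $(c\phi,w)$ is centered Gaussian, and every Wick pairing of $(c\phi)^{\otimes3}w^3$ contains a factor $cu$. Therefore $\|E\beta^{\otimes3}\|\le C\|c\|_F^3\|\Sigma\|_{op}^{1/2}$. Also $E|\beta|^4\le C\|c\|_F^4$. Both are at most $C\|\Sigma\|_{op}G$, so
$$\Delta J\ge E\{(V^{-1}-C\|\Sigma\|_{op})G\}.\tag{18}$$
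Replacing $\beta$ by a small constant multiple of itself, and expanding only to second order, also gives $\Delta J\ge r_*\partial_sJ$ for some $r_*=r_*(\psi,\sigma)>0$.

Follow the two-stage path of part (b) with this $r_*$, using (18) in the second stage. Outside $\mathcal B_k$, the coefficient of $G$ in (18) is at least $r-L\lambda_k$. The variable $\int\|c\|_F^2ds$ is the quadratic variation of a bounded martingale, so its $L^2$ norm is at most $C$. Each step of (14) is thus at least $-C'(\delta^{1/6}/m+m^{-2})$. The total error tends to zero with $\delta$. ∎

We record a monotonicity property of the noise level. Suppose $S$ minimizes the second criterion in (1) to within $\delta m$. Adding the optimality inequalities for $M$ and $M'$ gives
$$(M'-M)\log\{S/s(M')\}\le2\delta m.\tag{19}$$
Taking $\delta=0$ shows that $s(M)$ is nondecreasing. By (2), $s(M)/M$ is then nondecreasing as well.

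**Proposition 6.5.** *For $0<\epsilon\le1/2$ and $N\ge2$ there are $\delta_0$ and $K$, depending only on $\epsilon,N,\sigma$, with the following property. If $\pi$ is $\delta$-regular and $\delta\le\delta_0$, then some partition into at most $K$ cells satisfies (3) for all $N$-decision problems, with $s^\pm=s((1\pm\epsilon)m)$.*

**Proof.** *Reduction to two convex functions.* Put $\epsilon_1=\epsilon/6$. Round the vector $(\ell_a(x))_{a\le N}$ to a fixed grid $\mathcal Y\subset[0,1]^N$ of mesh $\epsilon_1$, and call the resulting label $y(x)$. There is a smooth convex function $\psi$ on the simplex over $\mathcal Y$, independent of the decision problem, such that for every observation $\mathcal G$,
$$|R(\mathcal G)+J_\psi(\mathcal G)|\le2\epsilon_1,\qquad J_\psi(\mathcal G)=E\psi\{P(y\in\cdot\mid\mathcal G)\}.$$
Choose $c_\psi>0$ with $\nabla^2\psi\preceq c_\psi\mathrm{Id}$. Then $\chi(t)=c_\psi\sum_jt_j\log t_j-\psi(t)$ is continuous and convex on the simplex. The sum $J_\psi(\mathcal G)+J_\chi(\mathcal G)$ is $-c_\psi$ times the conditional entropy of $y$ given $\mathcal G$.

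*Construction of the partition.* Choose an integer $q\ge c_\psi(1+\log|\mathcal Y|)/\epsilon_1$. Choose integers $m=M_0<\dots<M_{2q}\le(1+\epsilon)m$ with gaps at least $\gamma m$, where $\gamma=\epsilon/(4q)$. Put $S_j=s(M_j)$. For a finite partition $U$ define
$$\Lambda(U)=\sum_{j=0}^{q-1}\big\{I(U;Z_{M_{2j+1}})-I(U;Y_{S_{2j+2}})\big\}.$$
By Proposition 6.4(a), $\Lambda(U)\le qK_1$ whenever $U$ has at most $\exp(\delta^{-1/6})$ cells.

Start from the trivial partition. Whenever some measurable $\mathcal Y$-valued function $y(x)$ has $\Lambda(U,y)>\Lambda(U)+1$, replace $U$ by $(U,y)$. Take $\delta$ so small that $(qK_1+1)\log|\mathcal Y|\le\delta^{-1/6}$. The procedure then stops within $qK_1$ steps, with at most $K=|\mathcal Y|^{qK_1}$ cells.

By the chain rule, every such $y$ now satisfies
$$\sum_{j=0}^{q-1}\big\{I(y;Z_{M_{2j+1}}\mid U)-I(y;Y_{S_{2j+2}}\mid U)\big\}\le1.$$
Replacing $S_{2j+2}$ by $S_{2j}$ adds a telescoping sum, which is at most $\log|\mathcal Y|$. So there is an index $j$, depending on $y$, with
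$$I(y;Z_{M_{2j+1}}\mid U)-I(y;Y_{S_{2j}}\mid U)\le\epsilon_1/c_\psi.\tag{20}$$

*Comparison within cells.* Fix $w_0>0$ so small that cells of probability below $w_0$ contribute at most $\epsilon_1/2$ to any difference of values of $J_\psi$ or $J_\chi$. For any other cell $A$, Proposition 6.2(c) gives
$$\int|i_x^A-I|\,d\pi_A\le\delta m/w_0+2\log(1/w_0)$$
on the rectangle. For small $\delta$, it follows that $\pi_A$ is $\sqrt\delta$-regular and that $s(M)/M$ is $(M,\sqrt\delta)$-optimal for $\pi_A$, for every $M\le2m$.

Apply Proposition 6.4(c) in each such cell, first with $M=\lceil(1-\epsilon)m\rceil$ and then with $M=M_{2j}$. We obtain
$$J_\psi(U,Z_m)\ge J_\psi(U,Y_{s^-})-\epsilon_1,\qquad J_\chi(U,Z_{M_{2j+1}})\ge J_\chi(U,Y_{S_{2j}})-\epsilon_1.$$
The first inequality proves the upper bound in (3). The second, together with (20) and the formula for $J_\psi+J_\chi$, gives
$$J_\psi(U,Z_m)\le J_\psi(U,Z_{M_{2j+1}})\le J_\psi(U,Y_{S_{2j}})+2\epsilon_1\le J_\psi(U,Y_{s^+})+2\epsilon_1.$$
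This proves the lower bound in (3). ∎

**Proof of Theorem 3.1.** Fix a small $\delta$, depending on $\epsilon,N,\sigma$. By Proposition 6.2(a), the functions $(k/m,s/m)\mapsto i_x(k,s)/m$ are uniformly bounded and uniformly Lipschitz on the rectangle. Rounding their values on a finite grid splits the sphere into at most $K_0(\delta,\sigma)$ measurable strata, on each of which $|i_x-i_{x'}|\le\delta m/4$ throughout the rectangle.

Strata of probability below $\epsilon/(2K_0)$ affect a difference of risks by at most $\epsilon/2$. Let $A$ be any other stratum. For large $m$, Proposition 6.2(c) shows that $\pi_A$ is $\delta$-regular, and that its mutual information satisfies $|I^A-i_{x'}|\le\delta m/2$ for every $x'\in A$. Refine $A$ by Proposition 6.5 with $\epsilon/2$ in place of $\epsilon$. This gives (3) conditionally on $A$, with error $\epsilon/2$ and with the levels $s^A((1\pm\epsilon/2)m)$ of $\pi_A$.

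It remains to compare the levels. For $x'\in A$ and $M\le2m$, both $s_{x'}(M)$ and $s^A(M)$ are at most $2m/\sigma^2$. So $s_{x'}(M)$ minimizes the criterion for $\pi_A$ to within $\delta m$. By (19) and the monotonicity of $s^A(M)/M$, for small $\delta$,
$$s_{x'}((1-\epsilon)m)\le e^{8\delta/\epsilon}s^A((1-3\epsilon/4)m)\le s^A((1-\epsilon/2)m).$$
In the same way, $s_{x'}((1+\epsilon)m)\ge s^A((1+\epsilon/2)m)$. The Bayes risk of $Y_s$ is nonincreasing in $s$ within each cell, and (3) follows. ∎

**Proof of Theorem 3.2.** The function $x\mapsto i_x(k,s)$ is invariant under the orthogonal maps preserving $\pi$. By Proposition 6.2(b), $\pi$ is therefore $C\delta$-regular. Apply Proposition 6.4 with $m'=m$ and $r=s(M)/M$.

For (i), use part (c) with $M=\lceil(1-\epsilon)m\rceil$, $f=(\ell_a)_{a\le N}$ and $\psi(t)=-\min_at_a$. For (ii), use part (b) with the same $M$, and part (a) with $M=\lfloor(1+\epsilon)m\rfloor$. The label condition holds because $\delta^{-1/7}\le(C\delta)^{-1/6}$ for small $\delta$. Monotonicity of $s(\cdot)$ accounts for the rounding. ∎

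**Proof of Corollary 3.3.** Restricting predictions to a fine grid in $[-1,1]$, with loss $\{f(x)-a\}^2/4$, turns squared error into an $N$-decision problem up to an arbitrarily small error. The upper bound then follows from Theorem 3.2(i). Since $\pi$ is $C\delta$-regular, Proposition 6.5 gives one partition into at most $K$ cells such that, for every $f$,
$$\mathrm{mse}_f(Z_m)\ge\mathrm{mse}_f(U,Z_m)\ge\mathrm{mse}_f(U,Y_{s^+})-\epsilon.$$

Let $\mu$ be the posterior given $Y_{s^+}$, and put $\tilde f=f-\mu(f)$. Revealing $U$ reduces the conditional variance of $f$ by $\|P\tilde f\|^2_{L^2(\mu)}$, where $P$ is the orthogonal projection onto functions of $U$. This projection has rank at most $K$. With $\mathcal K=E_f(\tilde f\otimes\tilde f)$,
$$E_f\|P\tilde f\|^2=\operatorname{tr}(P\mathcal K)\le\sqrt K\,\|\mathcal K\|_{HS},\qquad\|\mathcal K\|_{HS}^2=E_{f,f'}\operatorname{Cov}_\mu(f,f')^2.$$
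Averaging over $Y_{s^+}$ bounds the reduction by $\sqrt K\kappa$, which proves the lower bound. ∎
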